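# Which Patterns Make Hidden Regimes Testable? A Vapnik–Chervonenkis Theorem for Context-Specific Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal link may be absent during hidden regimes, and detecting this requires prior knowledge of how the regimes are laid out. Rabel and Runge assume that regimes persist over long, known blocks. We ask which kinds of prior knowledge suffice. Suppose the hidden state consists of finitely many binary indicators from a known class of subsets of the $N$ sample indices. We prove that independent regimes can be detected consistently, for every number of indicators and every effect size, if and only if the class has VC dimension $o(N)$. The same condition characterizes recovery of the context-specific independence structures and of the regime locations. When it fails, a model with an independent regime and a globally dependent model can produce exactly the same data distribution. The proof rests on a combinatorial theorem. For every set family of VC dimension $n$ on $N$ points, some Boolean combination of $(N/n)^{O(1)}$ members splits into $\Omega(n)$ blocks, all of whose unions are traces of the family.

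*Keywords:* causality, hidden contexts, marked independence, shattering, entropy, identifiability.

## 1 Introduction

The causal graph of a system need not be the same everywhere. A link can be active in one season or region and inactive in another, and the data rarely record which case applies. Pooled observations cannot in general settle the matter, because a mixture with an independent component can equal a mixture of dependent ones. Something must be known about which sets of samples can share a context.

Rabel and Runge [1] organize hidden-context causal discovery around a *marked independence test*. It decides whether two variables are independent everywhere, dependent everywhere, or independent in only part of the data (a *true regime*). They show that this is not identifiable from unordered data, and they construct a consistent test when regimes persist over growing blocks. They also suggest, without a precise statement, that the boundary between these cases is related to Vapnik–Chervonenkis (VC) entropy.

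**The Question:** Persistence is one kind of prior knowledge among many. A regime may be the set where a hidden band-limited signal exceeds a threshold, or it may follow a quasi-periodic schedule or a local rule on a grid. Each such assumption specifies a class $\mathcal R$ of possible indicators. *For which classes does a consistent marked independence test exist?*

A single independence query can be affected by many changing links, so we ask for consistency under every fixed number of indicators. The answer is then the condition $\mathrm{VC}(\mathcal R)=o(N)$.

**Challenges:** Sufficiency follows from a standard least-squares argument. Necessity is harder, for two reasons.

First, a test need not locate the regimes. This is the point of direct testing in [1], and it means that lower bounds for regime recovery do not apply.

Second, a shattered set does not provide indices that can be altered unnoticed. Changing an indicator on that set forces changes elsewhere, and these act like the check digits of an error-correcting code. We show that a bounded number of further indicators can mask all check digits except plain repetitions.

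**Contributions:**

- We prove that every class of linear VC dimension contains a linear number of freely switchable blocks, inside a set defined by boundedly many of its members (§4, Thm. 1).
- We deduce an exact impossibility result for every such class. It needs only two binary variables and independently drawn indicators (§5.2, Thm. 2).
- We characterize the classes that allow testing, structure discovery and regime recovery, and find that the three coincide (§5.3, Thm. 3).

## 2 Related Literature

The closest work is [1], from which we take indicators, marked independence and multi-valued independence structures. Its Impossibility Result A treats data without any pattern. The hypothesis on indicators in its consistency theorem is a special case of our condition (Example 5.6).

**Identifiability of hidden regimes** is usually proved for one specified latent structure. Examples are nonparametric hidden Markov models [2] and recent Markov switching models [3, 4]. For known groups of samples sharing a component, groups of size $2m-1$ identify mixtures of $m$ components [5]. We instead let the latent structure range over all set families. **Combinatorial testing** [6] also treats general families, but it tests a planted signal against homogeneous noise. Here both hypotheses may be heterogeneous.

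In **VC theory**, vanishing entropy per sample characterizes uniform laws of large numbers [7]. A family *strongly* shatters a set if it realizes all patterns there while staying fixed elsewhere [8]. Thm. 1 passes from shattering to a blockwise form of strong shattering using boundedly many Boolean operations. Earlier work relates the size of a family to the VC dimension of its sumsets [9]. For linear codes, the Kneser theorem of Mirandola and Zémor [10] links coordinatewise products to decompositions into blocks. It concerns linear spans, and so allows unboundedly many summands. We know of no earlier form of Thm. 1.

Several **proof techniques** are borrowed. The choice of a base set in §A.1 follows entropy-increment and pinning arguments [11, 12]. Removing a maximal set of deficient entropy in §A.2 adapts density restoration [13]. Moment matching [14], soft covering [15] and least squares over a finite list of models [16] are standard.

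## 3 Underlying Model

### 3.1 Pattern Classes

Let $T=\{1,\dots,N\}$ index the samples. We identify an indicator $R:T\to\{0,1\}$ with the set on which it equals $1$.

**Definition 3.1 (Pattern Class).** A pattern class is a known, non-empty set $\mathcal R$ of indicators. The *trace* of $R$ on $A\subseteq T$ is $R\cap A$. The class *shatters* $A$ if every subset of $A$ is a trace. The largest size of a shattered set is $\mathrm{VC}(\mathcal R)$.

Write $h$ for binary entropy in bits. The Sauer–Shelah lemma [17] and the usual bound on Hamming balls state
$$
|\mathcal R|\le\sum_{j\le \mathrm{VC}(\mathcal R)}\binom Nj,\qquad \sum_{j\le xN}\binom Nj\le 2^{h(x)N}\quad(x\le\tfrac12).\tag{1}
$$
Since also $|\mathcal R|\ge2^{\mathrm{VC}(\mathcal R)}$, the conditions $\mathrm{VC}(\mathcal R)=o(N)$ and $\log|\mathcal R|=o(N)$ are equivalent.

### 3.2 States and Scores

**Definition 3.2 (Model).** A model consists of indicators $R_1,\dots,R_\kappa\in\mathcal R$ and a law $P_s$ for each state $s\in\{0,1\}^\kappa$, all unknown. With $s(t)=(R_1(t),\dots,R_\kappa(t))$, we observe independent vectors $V_t\sim P_{s(t)}$, $t\in T$.

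As in [1], dependence is measured by scores.

**Assumption 3.3 (Scores).** There are finitely many independence queries $j$, with scores $d_j(P)=g_j(E_P\varphi)$. Here $\varphi$ is a measurable map into the unit ball of a separable Hilbert space, and each $g_j\ge0$ is $\Lambda$-Lipschitz on that ball.

For finite alphabets, one can take the norm of the array $p(x,y,z)p(z)-p(x,z)p(y,z)$, which vanishes exactly under conditional independence. Covariance minors of bounded variables and the Hilbert–Schmidt independence criterion with bounded kernels are also covered.

**Example 3.4 (Two Signs).** Let $V=(X,Y)\in\{\pm1\}^2$, with the single score $|\mathrm{Cov}(X,Y)|$. The law $Q_\rho(x,y)=(1+\rho xy)/4$ has score $|\rho|$. All our lower bounds use these laws.

### 3.3 Assumptions and Goals

**Definition 3.5 (Targets).** The *detected state* at $t$ is
$$\mathrm{IS}_t=\big(\mathbf 1[d_j(P_{s(t)})>0]\big)_j.$$
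The *multi-valued independence structure* is the set $\mathrm{IX}=\{\mathrm{IS}_t:t\in T\}$. Query $j$ is *globally independent* or *globally dependent* if its coordinate of $\mathrm{IS}_t$ is constantly $0$ or constantly $1$, respectively. Otherwise it has a *true regime*.

If the scores cover all conditional independencies and the states are faithful, then $\mathrm{IX}$ determines the context-specific graphs up to Markov equivalence. Uniform error control requires gaps, by Impossibility Result B of [1].

**Definition 3.6 (Gaps).** For $a,\delta>0$, let $\mathcal M(\mathcal R,\kappa,a,\delta)$ consist of the models in which

- every score $d_j(P_{s(t)})$ is either $0$ or at least $\delta$, and
- every element of $\mathrm{IX}$ occurs at $aN$ or more indices.

These model classes grow when $\kappa$ increases or when $a$ or $\delta$ decreases. Throughout, $C$ denotes an absolute constant that may change between occurrences.

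## 4 Blocks in Arbitrary Pattern Classes

The following result involves no statistics. It is proved in §A.

**Theorem 1 (Free Blocks).** *Let $\mathcal R$ be a family of subsets of an $N$-element set, with $\mathrm{VC}(\mathcal R)=n\ge1$. There are a Boolean combination $W$ of at most $C(N/n)^8$ members of $\mathcal R$, and a partition of $W$ into more than $n/48$ non-empty blocks, such that every union of blocks equals $R\cap W$ for some $R\in\mathcal R$.*

A shattered set, split into singletons, has every stated property except the bound on its Boolean complexity. That bound does not grow with $N$ when $n$ is proportional to $N$.

**Remark 4.1 (Form of the Statement).** There can be at most $n$ blocks, since a set with one point from each block is shattered. Blocks also cannot be replaced by points. If all members of $\mathcal R$ are constant on fixed pairs of indices, then so is every Boolean combination.

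The proof encodes a uniformly random pattern on a shattered set as a member of $\mathcal R$. After conditioning on a small amount of information, some indices nearly repeat one shattered coordinate or are nearly constant. Passing to a large subfamily makes these relations exact, and the repetitions become the blocks.

Almost all other indices can be divided into boundedly many groups, each of which determines very few shattered coordinates. Two members that agree on a group have a symmetric difference that avoids it. Combining such differences removes all the groups and retains many shattered coordinates.

## 5 Marked Independence Tests

Proofs not given in this section are in §B.

### 5.1 Sufficiency

Fit the sequence $\varphi(V_t)$ by least squares, over all sequences that are functions of $\kappa$ members of $\mathcal R$. Call the fit $\hat\theta_t$, and set
$$\widehat{\mathrm{IS}}_t=\big(\mathbf 1[g_j(\hat\theta_t)\ge\delta/2]\big)_j.$$
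Let $\widehat{\mathrm{IX}}$ consist of the values that $\widehat{\mathrm{IS}}_t$ takes at least $aN/2$ times.

**Proposition 5.1 (Entropy Budget).** *For every model in $\mathcal M(\mathcal R,\kappa,a,\delta)$ and every $u>0$, with probability at least $1-e^{-u}$,*
$$
\#\{t:\widehat{\mathrm{IS}}_t\ne\mathrm{IS}_t\}\le\frac{128\Lambda^2}{\delta^2}\big(4^\kappa+\kappa\ln|\mathcal R|+u\big).
$$
*Whenever the left side is below $aN/2$, we have $\widehat{\mathrm{IX}}=\mathrm{IX}$.*

So an entropy per sample of a small multiple of $a\delta^2/(\kappa\Lambda^2)$ can be tolerated for large $N$. The dependence on $a$ and $\delta$ is optimal.

**Proposition 5.2 (Sharpness of the Budget).** *Let $0<a\le\frac12$ with $aN$ an integer, and let $0<\delta\le1$. There is a class with $\ln|\mathcal R|\le a\delta^2N+4$ for which the following holds. For two signs, every test between a true regime and global dependence on $\mathcal M(\mathcal R,1,a,\delta)$ has worst-case error probabilities summing to at least $0.9$.*

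### 5.2 Necessity

Prop. 5.2 exhibits one unfavorable class. Thm. 1 gives a lower bound for every class.

**Theorem 2 (Impossibility for Every Class).** *Let $c=\mathrm{VC}(\mathcal R)/N>0$ and $\varepsilon=c^2/(2\cdot10^5)$. There are $\kappa\le Cc^{-8}$ independent random indicators with values in $\mathcal R$, and two families $(P^0_s)$ and $(P^1_s)$ of laws of two signs, with the following properties.*

1. *Averaged over the indicators, both families give the same distribution of $(V_1,\dots,V_N)$.*
2. *With $(P^1_s)$, the model always lies in $\mathcal M(\mathcal R,\kappa,\varepsilon,\varepsilon)$ and is globally dependent.*
3. *With $(P^0_s)$, the model lies in $\mathcal M(\mathcal R,\kappa,\varepsilon,\varepsilon)$ and has a true regime with probability at least $1-2e^{-\varepsilon N}$.*

*Consequently, on this model class, every test between a true regime and global dependence has worst-case error probabilities summing to at least $1-2e^{-\varepsilon N}$.*

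The distribution of the indicators is the same under both hypotheses. The obstruction therefore remains if the analyst knows that distribution and asks only for correctness on average, as in [1].

**Remark 5.3 (Realization by Switching Links).** If $\mathcal R$ is closed under complements, both families arise from acyclic structural causal models with hidden mediators. In these models the switching links have independent indicators in $\mathcal R$, and their number is bounded in terms of $c$. The variables $X$ and $Y$ are independent exactly when they are d-separated. See §B.3.

### 5.3 Full Characterization

**Theorem 3 (Testable Patterns).** *Let $\mathcal R_N$ be pattern classes for an unbounded set of sample sizes $N$. The following are equivalent, where (b)–(d) are required for every fixed $\kappa,a,\delta$.*

- *(a) $\mathrm{VC}(\mathcal R_N)=o(N)$.*
- *(b) For all scores as in Ass. 3.3, the sequence $(\mathrm{IS}_t)$ can be estimated with a fraction of errors tending to zero in probability, uniformly over $\mathcal M(\mathcal R_N,\kappa,a,\delta)$.*
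- *(c) For all such scores, $\mathrm{IX}$ can be recovered with probability tending to one, uniformly over the same models.*
- *(d) For two signs, there are tests between a true regime and global dependence on these models whose summed worst-case error probabilities have limit superior below one.*

*Proof.* Under (a), (1) gives $\ln|\mathcal R_N|=o(N)$, so Prop. 5.1 with $u=\sqrt N$ yields (b). Keeping the estimated states that occur at least $aN/2$ times yields (c) from (b). Clearly (c) implies (d).

If (a) fails, then $\mathrm{VC}(\mathcal R_N)\ge c_0N$ along a subsequence, for some $c_0>0$. Take $\kappa=\lceil Cc_0^{-8}\rceil$ and $a=\delta=c_0^2/(2\cdot10^5)$. The model classes are nested, so Thm. 2 bounds the summed errors below by $1-o(1)$ along this subsequence. Hence (d) fails. ∎

**Remark 5.4 (Direct Testing).** By the equivalence of (b) and (d), a pattern class that permits non-trivial testing for all $\kappa,a,\delta$ also permits locating almost all of the regimes. Direct tests may still be better for a fixed number of indicators, in finite samples, or in running time.

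**Corollary 5.5 (Two Families of Patterns).**

1. *Let $\mathcal R_N$ consist of the sets $\{t:f(t)>0\}$, with $f$ in a known linear subspace of $\mathbb R^N$ of dimension $p_N$. Then (b)–(d) hold if and only if $p_N=o(N)$.*
2. *Let $\mathcal R_N$ consist of the patterns of a non-empty binary subshift of $\mathbb Z^D$ on a cube with $N$ sites. Then (b)–(d) hold if and only if the subshift has zero topological entropy.*

*Proof.* The first class has VC dimension $p_N$ [18]. For the second, the topological entropy is $\lim N^{-1}\log|\mathcal R_N|$. ∎

In particular, regimes triggered by band-limited drivers are testable exactly when the admissible frequencies form a vanishing fraction of all frequencies.

**Example 5.6 (Persistence).** Fix $\lfloor N/L\rfloor$ disjoint blocks of size $L$. Let $\mathcal R$ contain the indicators that are non-constant on at most a fraction $\chi$ of them. Then
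$$\log_2|\mathcal R|\le (N/L)\log_23+\chi N+L.$$
This is $o(N)$ in the limit $L\to\infty$, $L/N\to0$, $\chi\to0$ used in [1]. It remains $o(N)$ if the subdivision is known only up to $e^{o(N)}$ candidates.

## 6 Conclusion

Sublinear VC dimension is the exact requirement on a pattern class for marked independence to be testable under every fixed number of hidden indicators. Any class that violates it contains short blocks that can be switched freely, and those blocks can conceal an independent regime.

**Limitations:** The quantifier over $\kappa$ matters. Suppose all indicators are constant on known blocks of length $L\ge2^{\kappa+1}-1$. Then the law of a randomly chosen block identifies the regimes [5], although the VC dimension can be $N/L$. The number of indicators needed in Thm. 2 thus lies between order $\log(1/c)$ and order $c^{-8}$, and we do not determine it.

Our state laws are unrestricted, and parametric assumptions can restore identifiability. Observations are independent given the indicators. The estimator of §5.1 uses exhaustive search.

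**Strengths:** The characterization needs no geometry on the index set and no stochastic model for the indicators. Both directions have finite-sample forms, and the impossibility is an equality of distributions.

## References

[1] M. Rabel, J. Runge. Context-specific causal graph discovery with unobserved contexts: non-stationarity, regimes and spatio-temporal patterns. arXiv:2511.21537, 2025.

[2] E. Gassiat, A. Cleynen, S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26, 2016.

[3] C. Balsells-Rodas, T. Matsui, P. Mediano, Y. Wang, Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

[4] R. Hulsman, C. Balsells-Rodas, S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

[5] R. Vandermeulen, C. Scott. On the identifiability of mixture models from grouped samples. arXiv:1502.06644, 2015.

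[6] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.* 38, 2010.

[7] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[8] B. Bollobás, A. Radcliffe. Defect Sauer results. *J. Combin. Theory Ser. A* 72, 1995.

[9] Z. Dvir, S. Moran. A Sauer–Shelah–Perles lemma for sumsets. arXiv:1806.05737, 2018.

[10] D. Mirandola, G. Zémor. Critical pairs for the product Singleton bound. arXiv:1501.06419, 2015.

[11] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.

[12] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[13] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

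[15] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.

[16] L. Birgé, P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3, 2001.

[17] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

[18] R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.

[19] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## A Details on the Block Theorem

Let $A$ be a shattered set of size $n$, and put $c=n/N$. For each $\sigma\in\{0,1\}^A$, fix $R^\sigma\in\mathcal R$ with $R^\sigma|_A=\sigma$. Draw $\sigma$ uniformly.

For $S\subseteq T$, write $H(S)$ for the entropy of $R^\sigma|_S$ in bits. We abbreviate conditional entropy $H(S\mid S')$ and conditional mutual information $I(S;S'\mid S'')$ in the same way, and omit braces around singletons.

Define $\alpha\in(0,\frac14)$ and $\lambda$ by
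$$h(2\alpha)=c/100,\qquad\lambda=\alpha c/200.$$
We use the standard inequalities
$$2\min(x,1-x)\le h(x)\le 2\sqrt{x(1-x)}.\tag{2}$$
Together with $h(x)\le x\log_2(e/x)$, they give $c/(C\log(2/c))\le\alpha\le1/400$.

### A.1 The Base Set

For $t\in T$ and $S\subseteq T$, put
$$
u_t(S)=H(t\mid S),\qquad v_t(S)=\min_{i\in A}H(t\mid S\cup i),\qquad\Phi(S)=\sum_{t\in T}\big(u_t(S)+v_t(S)\big).
$$
Both $u_t$ and $v_t$ take values in $[0,1]$ and are non-increasing in $S$.

**Lemma A.1 (Base Set).** *There is $B\subseteq T$ with $H(B)\le n/100$ such that, for every $S\supseteq B$,*
$$
\lambda\big(\Phi(B)-\Phi(S)\big)+(1-\alpha)\,|(S\setminus B)\cap A|\le H(S\mid B).\tag{3}
$$

*Proof.* Let $B$ minimize
$$\Psi(S)=\lambda\Phi(S)+H(S)-(1-\alpha)|S\cap A|.$$
Then (3) is the inequality $\Psi(B)\le\Psi(S)$. Since $H(B)\ge|B\cap A|$, we also have
$$\alpha H(B)\le\Psi(B)\le\Psi(\emptyset)\le2\lambda N=\alpha n/100.\qquad∎$$

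Fix this $B$. Call an index $t$ *tame* if $v_t(B)\le4\alpha$, and *wild* otherwise. All indices in $A\cup B$ are tame.

### A.2 Grouping the Wild Indices

For $J\subseteq T$, the shattered coordinates outside $B$ that $J$ nearly determines form the set
$$K(J)=\{i\in A\setminus B:\ H(i\mid J)<\alpha/2\}.$$
Put $m=\lceil\lambda^2n/200\rceil$.

**Lemma A.2 (A Group Determining Few Coordinates).** *Every set $E$ of at least $n/100$ wild indices contains a set $J$ of size $m$ with $|K(J)|\le cm/100$.*

*Proof.* Starting from $S_0=B$, we construct distinct $t_1,\dots,t_m\in E$ and sets
$$D_s\subseteq A\setminus S_{s-1},\qquad S_s=S_{s-1}\cup t_s\cup D_s.$$
We require that
$$
u_{t_s}(B)-u_{t_s}(S_{s-1})\le\lambda,\qquad v_{t_s}(B)-v_{t_s}(S_{s-1})\le\lambda.\tag{4}
$$
Given $t_s$, we take $D_s$ to be an inclusion-maximal subset of $A\setminus S_{s-1}$ satisfying
$$H(D_s\mid S_{s-1}\cup t_s)\le(1-2\alpha)|D_s|.\tag{5}$$
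The empty set satisfies (5), so such a subset exists.

*Step 1 (the construction can be completed).* Suppose $s<m$ rounds are done, and let $D=D_1\cup\dots\cup D_s$. The chain rule and (5) give
$$H(S_s\mid B)\le s+(1-2\alpha)|D|.$$
Wild indices lie outside $A$, so $(S_s\setminus B)\cap A=D$. Therefore (3) gives $\Phi(B)-\Phi(S_s)\le s/\lambda$.

It follows that at most $s/\lambda^2$ indices violate (4) in the next round. Together with the $s$ indices already used, this excludes at most $2s/\lambda^2<n/100$ elements of $E$. A choice of $t_{s+1}$ remains.

*Step 2 (remaining coordinates keep their entropy).* For $0\le s\le m$,
$$
H(U\mid S_s)\ge(1-2\alpha)|U|\qquad\text{for all }U\subseteq A\setminus S_s.\tag{6}
$$
For $s=0$, this follows from (3) with $S=B\cup U$. For $s\ge1$, a violating set $U$ could be added to $D_s$ while preserving (5), by the chain rule. That contradicts maximality.

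*Step 3 (one wild index determines none of them).* For $1\le s\le m$,
$$
H(U\mid S_{s-1}\cup t_s)\ge\alpha|U|\qquad\text{for all }U\subseteq A\setminus S_{s-1}.\tag{7}
$$
If $|U|\ge2$, then (6) bounds the left side below by
$$(1-2\alpha)|U|-1\ge(\tfrac12-2\alpha)|U|\ge\alpha|U|.$$
If $U=\{i\}$, then (6), (4) and the wildness of $t_s$ give
$$
\begin{aligned}
H(i\mid S_{s-1}\cup t_s)&=H(i\mid S_{s-1})+H(t_s\mid S_{s-1}\cup i)-H(t_s\mid S_{s-1})\\
&\ge(1-2\alpha)+(4\alpha-\lambda)-1\ \ge\ \alpha.
\end{aligned}
$$

*Step 4 (later indices reveal little).* Let $J=\{t_1,\dots,t_m\}$. Since $J\subseteq S_m$, (6) shows that $K(J)\subseteq\bigcup_sD_s$. Put $K_s=K(J)\cap D_s$. By subadditivity,
$$H(K_s\mid S_{s-1}\cup J)\le\tfrac\alpha2|K_s|.$$
Write $J_{<r}=\{t_1,\dots,t_{r-1}\}$ and $D_{<s}=D_1\cup\dots\cup D_{s-1}$. Comparing the last bound with (7) gives
$$
\begin{aligned}
\tfrac\alpha2|K_s|&\le I(K_s;\{t_{s+1},\dots,t_m\}\mid S_{s-1}\cup t_s)\\
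&\le I(D_s;\{t_{s+1},\dots,t_m\}\mid S_{s-1}\cup t_s)\\
&=\sum_{r>s}I(D_s;t_r\mid B\cup D_{<s}\cup J_{<r}).
\end{aligned}
$$
Sum over $s$, exchange the two sums, and apply the chain rule in $s$. By (4),
$$
\tfrac\alpha2|K(J)|\le\sum_{r=1}^mI(D_{<r};t_r\mid B\cup J_{<r})\le\sum_{r=1}^m\big(u_{t_r}(B)-u_{t_r}(S_{r-1})\big)\le\lambda m.
$$
Since $2\lambda/\alpha=c/100$, the lemma follows. ∎

Apply the lemma repeatedly to the wild indices not yet used. This partitions them into groups $J_1,\dots,J_k$ of size $m$ and a remainder $E_0$ of size less than $n/100$. With $K=\bigcup_lK(J_l)$, we have
$$
k\le\frac{200}{\lambda^2c},\qquad|K|\le\frac{cN}{100}=\frac n{100}.\tag{8}
$$
Let $T'=T\setminus\bigcup_lJ_l$.

### A.3 Exact Repetitions

**Lemma A.3 (A Large Subfamily).** *There are a set $\mathcal F\subseteq\{0,1\}^A$ with $|\mathcal F|\ge2^{0.96n}$ and disjoint sets $G_i\subseteq T'$, $i\in A$, such that*
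$$
(R^\sigma\,\triangle\,R^{\sigma'})\cap T'=\bigcup_{i:\,\sigma_i\ne\sigma'_i}G_i\qquad\text{for all }\sigma,\sigma'\in\mathcal F.\tag{9}
$$
*If $\sigma_i$ is non-constant on $\mathcal F$, then $i\in G_i$ and $i\notin B\cup K$.*

*Proof.* For each tame $t$, choose $\pi(t)\in A$ attaining the minimum in $v_t(B)$, with $\pi(t)=t$ for $t\in A$. Predict $R^\sigma(t)$ by its most likely value given $R^\sigma|_B$ and $\sigma_{\pi(t)}$. Let the bit $e_t$ record whether this prediction is wrong. By (2),
$$\Pr(e_t=1)\le v_t(B)/2\le2\alpha.$$
So $e_t$ has entropy at most $c/100$.

Let $Z$ consist of all these error bits and the restriction of $R^\sigma$ to $B\cup E_0\cup K$. The error bits and the three sets each contribute at most $n/100$, so $Z$ has entropy at most $0.04n$. The entropy of $\sigma$ given $Z$ is thus at least $0.96n$. Hence some level set $\mathcal F$ of $Z$ has at least $2^{0.96n}$ elements.

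On $\mathcal F$, the bits indexed by $B\cup E_0\cup K$ are constant, and each tame bit $R^\sigma(t)$ is a function of $\sigma_{\pi(t)}$ alone. Let $G_i$ consist of the tame $t$ with $\pi(t)=i$ whose bit is non-constant on $\mathcal F$. Each such bit equals $\sigma_i$ throughout $\mathcal F$, or $1-\sigma_i$ throughout $\mathcal F$. All claims follow. ∎

### A.4 Proof of Theorem 1

*Step 1 (restrict to a shattered set of blocks).* Since $h(1/3)<0.92$, (1) shows that $\mathcal F$ shatters some $A'\subseteq A$ with $|A'|>n/3$. By Lemma A.3, $A'$ is disjoint from $B\cup K$.

Group the members of $\mathcal F$ by their restriction to $A\setminus A'$. Some group has at least $2^{|A'|-0.04n}\ge2^{0.88|A'|}$ members. Since $h(1/4)<0.82$, it is not contained in a Hamming ball of radius $|A'|/4$. So there are $\tau,\tau'\in\mathcal F$ that differ exactly on a set $A''\subseteq A'$ with $|A''|>n/12$.

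*Step 2 (remove the groups).* If $k=0$, put $W_0=T$. Otherwise, fix $l\le k$. Draw $\sigma$ uniformly, and draw $\sigma'$ as a conditionally independent copy given $R^\sigma|_{J_l}$. Then $R^\sigma\triangle R^{\sigma'}$ is disjoint from $J_l$.

For $i\in A''$, let $p=\Pr(\sigma_i=1\mid R^\sigma|_{J_l})$. Since $i\notin B\cup K$, (2) and Jensen's inequality give
$$\alpha/2\le E\,h(p)\le2\sqrt{E\,p(1-p)}.$$
Thus $i\in R^\sigma\triangle R^{\sigma'}$ with probability $2E\,p(1-p)\ge\alpha^2/8$.

Take the union of $r=\lceil8\alpha^{-2}\ln(2k)\rceil$ independent such differences. It avoids $J_l$ and misses any given $i\in A''$ with probability at most $1/(2k)$. Intersect these unions over $l$. For some outcome, the intersection $W_0$ contains at least half of $A''$. In all cases $W_0\subseteq T'$.

*Step 3 (define the blocks).* Let $b$ be a most frequent value of $\tau$ on $A''\cap W_0$, and put
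$$W=W_0\cap(R^\tau\triangle R^{\tau'})\cap\{t:R^\tau(t)=b\}.$$
By (9), the non-empty sets among $G_i\cap W$, $i\in A''$, partition $W$. These are the blocks. Each $i\in A''\cap W_0$ with $\tau_i=b$ lies in $G_i\cap W$, so there are more than $n/48$ blocks.

For $\sigma\in\mathcal F$ and $t\in G_i\cap W$, (9) gives
$$R^\sigma(t)=b\oplus\tau_i\oplus\sigma_i.$$
Because $\mathcal F$ shatters $A''$, every union of blocks is a trace $R^\sigma\cap W$.

Finally, $W$ is a Boolean combination of at most $2kr+2$ members of $\mathcal R$, or of two members if $k=0$. By (8) and the lower bound on $\alpha$, this number is at most $Cc^{-7}\log^5(2/c)\le Cc^{-8}$. ∎

## B Details on Testing

### B.1 Proof of Proposition 5.1

Put $\theta_t=E\varphi(V_t)$ and $\xi_t=\varphi(V_t)-\theta_t$. For sequences, write $\|\xi\|^2=\sum_t\|\xi_t\|^2$.

Fix a candidate $\kappa$-tuple of indicators. Together with the true tuple, it partitions $T$ into at most $4^\kappa$ non-empty cells $G$. Let $\Pi$ average a sequence over each cell. Then
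$$
\|\Pi\xi\|^2=\sum_GZ_G^2,\qquad Z_G=|G|^{-1/2}\Big\|\sum_{t\in G}\xi_t\Big\|,
$$
and the $Z_G$ are independent.

We have $EZ_G\le1$, and changing one observation changes $Z_G$ by at most $2|G|^{-1/2}$. The bounded-differences inequality [19] gives $\Pr(Z_G>1+x)\le e^{-x^2/2}$. Since $Z_G^2\le2+2(Z_G-1)_+^2$, it follows that
$$E\,e^{Z_G^2/8}\le2e^{1/4}<e.$$
Apply Markov's inequality and a union bound over the $|\mathcal R|^\kappa$ candidates. With probability at least $1-e^{-u}$, every candidate satisfies
$$\|\Pi\xi\|^2\le8(4^\kappa+\kappa\ln|\mathcal R|+u).$$

For the candidate chosen by least squares,
$$\|\hat\theta-\theta\|^2\le2\langle\xi,\hat\theta-\theta\rangle\le2\|\Pi\xi\|\,\|\hat\theta-\theta\|,$$
so $\|\hat\theta-\theta\|^2\le4\|\Pi\xi\|^2$. An error at $t$ requires $\|\hat\theta_t-\theta_t\|\ge\delta/(2\Lambda)$, which yields the stated bound.

With fewer than $aN/2$ errors, each true detected state is reported more than $aN/2$ times, and each false one fewer than $aN/2$ times. ∎

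### B.2 Proof of Proposition 5.2

Fix $A\subseteq T$ of size $aN$. The true-regime model uses $Q_0$ on $A$ and $Q_\delta$ elsewhere. For $U\subseteq A$, a globally dependent model uses $Q_{-\delta}$ on $U$ and $Q_\delta$ elsewhere. Its likelihood ratio against the first model is
$$L_U=\prod_{t\in A}\big(1+(-1)^{U(t)}\delta X_tY_t\big).$$
For fixed data and uniformly random $U$, this has mean $1$ and second moment $(1+\delta^2)^{aN}$.

Draw $M=\lceil25e^{a\delta^2N}\rceil$ independent uniform subsets $U_1,\dots,U_M$ of $A$. The equal mixture of their models has expected $\chi^2$-divergence at most $1/25$ from the true-regime model. For some choice of the subsets, the total variation distance is therefore at most $0.1$. The class $\{A,U_1,\dots,U_M\}$ has the required size and error bound. ∎

### B.3 Proof of Theorem 2 and Remark 5.3

*Short blocks.* Apply Thm. 1 with $n=cN$. Fewer than $n/96$ blocks have more than $96/c$ elements. Discard these, which requires intersecting $W$ with one more member of $\mathcal R$. We again call the result $W$. It consists of $q>cN/96$ blocks of size at most $96/c$, and all their unions are traces on $W$.

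*The indicators.* Let $M=2^\ell$ satisfy $96/c<M\le192/c$. The first indicators are deterministic, namely the members of $\mathcal R$ that define $W$.

We add $\ell$ independent random indicators. Each is obtained by drawing a uniformly random union of blocks and choosing a member of $\mathcal R$ with that trace on $W$. In total there are at most $Cc^{-8}$ indicators.

The state determines whether $t\in W$. On $W$, its last $\ell$ bits encode a label $j\in\{0,\dots,M-1\}$. Labels are constant on blocks, uniform, and independent between blocks.

*The laws.* For $b\in\{0,1\}$, let $P^b_s=Q_{1/2}$ in states outside $W$. In a state inside $W$ with label $j$, let $P^b_s=Q_{\rho_b(j)}$, where
$$
\rho_b(j)=\frac14\Big(1-\cos\frac{2\pi(j+b/2)}M\Big).
$$

*Property 1.* Given its label, the probability of any particular data on a block is
$$\prod_{t\in\text{block}}\frac{1+\rho_b(j)x_ty_t}4.$$
This is a trigonometric polynomial of degree less than $M$ in the angle $2\pi(j+b/2)/M$. Its average over $j$ equals its constant Fourier coefficient, which does not depend on $b$.

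After averaging over labels, different blocks remain independent. The data outside $W$ are independent draws from $Q_{1/2}$, whatever the indicators. So the two data distributions coincide.

*Properties 2 and 3.* The only zero among the values $\rho_b(j)$ is $\rho_0(0)$. Every other value is at least
$$\tfrac12\sin^2\frac{\pi}{2M}\ge\frac1{2M^2}\ge\varepsilon.$$
This proves property 2.

The number of blocks with a given label is binomial, with mean $q/M\ge c^2N/18432\ge8\varepsilon N$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-\varepsilon N}$. Applying this to labels $0$ and $1$ proves property 3.

*The error bound.* Let $\psi$ be the probability that a test reports a true regime under the common data distribution. By property 2, its worst-case error on globally dependent models is at least $\psi$. By property 3, its worst-case error on true regimes is at least $1-\psi-2e^{-\varepsilon N}$. Adding these proves the theorem. ∎

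*Realization by switching links.* Follow the non-additive convention of [1], in which an inactive link supplies a constant in place of its parent. Take this constant to be $0$. Let $X$ be a uniform sign, and let each hidden mediator copy its single input.

Since $\mathcal R$ is closed under complements, $T\setminus W$ is a union of intersections of members of $\mathcal R$. The number and length of these intersections are bounded in terms of $c$. For each intersection, build a chain of mediators from $X$ whose links carry its members as indicators. For each of the $\ell$ random indicators, build a chain with one switching link. The ends of all chains are permanent parents of $Y$.

These parents reveal whether $t\in W$, and they reveal the label. They also reveal $X$, except when $t\in W$ and the label is $0$, in which case every path from $X$ to $Y$ is cut. A mechanism for $Y$ with independent noise can therefore produce $(P^0_s)$. Adding a permanent link $X\to Y$ allows it to produce $(P^1_s)$. Each random indicator is used once and all others are deterministic, so the link indicators are independent. ∎
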